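# In Closed Loop, Randomization Improves the Worst Case of Error Diffusion by at Most a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control framework of Bernstein, Bouman and Le Boudec, in which a local controller advertises the convex hull of its feasible set and rounds the requests of a central controller. For perfectly predicted feasible sets in the unit ball of $\mathbb R^d$, $d\ge2$, error diffusion has worst-case accumulated error $\sqrt n$ after $n$ steps. Randomized vector balancing does exponentially better for on-off devices, provided that the sets and the requests are both fixed in advance. We show that almost all of this gain is lost once the requests use feedback. For every randomized local controller, some fixed sequence of two-point sets, revealed one at a time, and some feedback policy force an error $\Omega(\sqrt n/\log n)$ with probability at least $1/2$. The logarithm cannot be removed. In the plane, we prove non-constructively that some controller has expected error $O(\sqrt n(\log\log n)^2/\log n)$ for every fixed sequence of compact sets in the unit disk and every feedback policy.

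## I. Introduction

We consider a local controller that must follow, on average, the setpoints requested by a central controller. The setting is that of [1] and comes from real-time control of electrical grids [2]. Algorithm 1 gives the order of events.

**Algorithm 1** (interaction at time step $t$)

1. The local controller advertises a convex set $\mathcal A_t$.
2. The central controller, which has seen $y_1,\dots,y_{t-1}$, requests a point $x_t\in\mathcal A_t$.
3. The local controller implements a point $y_t$ of its feasible set $\mathcal S_t$.
4. The accumulated error becomes $e_t=e_{t-1}+x_t-y_t$.

Bernstein, Bouman and Le Boudec [1] analyze *error diffusion*, which picks $y_t$ to minimize $\|e_t\|$. Their general boundedness result [1, Theorem 2] needs the convex hulls to be polytopes with finitely many face normals in total. Simple devices can violate this condition.

**Example 1.** An on-off load has two setpoints in the plane of active and reactive power. After a translation, its feasible set is $\{-v_t,v_t\}$. If its power factor varies, then $v_t$ ranges over a continuum of directions.

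No deterministic controller handles this example well. If $x_t=0$ and the unit vector $v_t$ is always orthogonal to $e_{t-1}$, then $\|e_n\|=\sqrt n$.

Randomization looks like the natural remedy. A feasible set that is governed by an outside process cannot react to the controller's coin flips, so it cannot stay orthogonal to a random error. The central controller, however, does see the outcomes of these flips. In this paper, we determine how much randomization is worth when *the sets are fixed in advance but the requests use feedback*.

### A. Related Work

Bounded invariant sets for error diffusion on polytopes were constructed in [3], [4] and studied for more general feasible sets in [1], [5]. Quantitative bounds for greedy dynamics with finitely many directions were recently given in [6], [7]. All of these bounds depend on the collection of sets.

Example 1 with $x_t=0$ is *online vector balancing*. If the vectors may react to past signs, the optimal error is $\sqrt n$, even with randomization [8]. For $N$ available directions in fixed dimension and unlimited time, it is of order $N$ [9].

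If the vectors are fixed in advance, Alweiss, Liu and Sawhney [10] achieve a logarithmic error. Kulkarni, Reis and Rothvoss [11] make every prefix sum $O(1)$-subgaussian, which gives error $O(\sqrt{\log n})$ in fixed dimension, and they prove a matching lower bound. Their upper bound also covers any fixed requests $x_t\in\{0,\pm v_t\}$, since requests for $\pm v_t$ can be met exactly.

Our model lies between these two. The results just quoted place its optimal error between $\Omega(\sqrt{\log n})$ and $\sqrt n$, and we know of no sharper published bounds.

Our proofs borrow several ideas:

- Testing the error against a martingale is standard in online learning [12].
- Tracking what an informed player has disclosed comes from repeated games with incomplete information [13].
- Responding to a self-consistent forecast, and then applying the minimax theorem, is in the spirit of approachability and calibration [14], [15].
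- The fact that a density can change substantially at only a few time scales underlies selective prediction [16], [17].

### B. Our Contribution

For perfect prediction and feasible sets in the unit ball, we prove the following.

- In every dimension $d\ge2$, every randomized controller has worst-case error $\Omega(\sqrt n/\log n)$, already for Example 1. Hence error diffusion is worst-case optimal up to a factor $O(\log n)$.
- In the plane, this factor can indeed be gained, up to $O((\log\log n)^2)$, for arbitrary compact feasible sets.
- The same two bounds hold for balancing an adaptively selected subsequence of a fixed sequence of planar vectors.

For planar on-off devices with requests in $\{0,\pm v_t\}$, the resulting picture is as follows.

| Feasible sets | Requests | Optimal expected error |
|---|---|---|
| fixed in advance | fixed in advance | $\Theta(\sqrt{\log n})$ [11] |
| fixed in advance | use feedback | $\sqrt n/(\log n)^{1+o(1)}$ (this paper) |
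| use feedback | either | $\sqrt n$ [8] |

## II. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathsf{ch}\,\mathcal S$ for the convex hull of $\mathcal S$, and $[n]=\{1,\dots,n\}$. For real $u$, let $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. For a random vector $X$, let $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A segment counts as a polygon with one edge, and a point as a polygon with none. The edges of a convex polygon in the unit disk have total length at most $2\pi$.

## III. Problem Definition

Fix $d\ge2$ and $n\ge3$, and let $e_0=0$. Feasible sets are non-empty compact subsets of the unit ball of $\mathbb R^d$. As in [1], we distinguish

1. *perfect prediction*, where $\mathcal A_t=\mathsf{ch}\,\mathcal S_t$, and
2. *persistent prediction*, where $\mathcal A_t=\mathsf{ch}\,\mathcal S_{t-1}$ and $\mathcal A_1=\{0\}$.

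A *scenario* consists of a *schedule* $\mathcal S_1,\dots,\mathcal S_n$ and a *policy*, which gives each $x_t\in\mathcal A_t$ as a deterministic function of $y_1,\dots,y_{t-1}$. Both are fixed before the interaction starts.

A *controller* knows $n$ but not the scenario. It draws $y_t\in\mathcal S_t$, with fresh randomness, from a distribution determined by the history
$$(\mathcal S_1,x_1,y_1,\dots,\mathcal S_{t-1},x_{t-1},y_{t-1},\mathcal S_t,x_t).$$
A hidden random seed gives no additional power, because we may condition the seed on this history.

For perfect prediction, the quantity of interest is
$$\mathcal E_d(n)=\inf_{\text{controllers}}\ \sup_{\text{scenarios}}\ \mathbb E\max_{t\in[n]}\|e_t\|.$$

Error diffusion shows that $\mathcal E_d(n)\le\sqrt n$. Indeed, a random point $y\in\mathcal S_t$ with mean $x_t$ satisfies $\mathbb E\|e_{t-1}+x_t-y\|^2\le\|e_{t-1}\|^2+1$, and the greedy choice does at least as well.

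## IV. Main Results

We treat the two kinds of prediction in turn. The proofs are in Section VII.

### A. Perfect Prediction

**Theorem 1 (Lower Bound).** *Let $d\ge2$ and $k=\lceil\log_4n\rceil+1$. For every controller there is a scenario, with $\mathcal S_t=\{-v_t,v_t\}$ for unit vectors $v_t$ in a plane and with requests $x_t\in\{0,\pm v_t\}$, such that*
$$\mathbb P\left(\|e_n\|>\frac{\sqrt n}{200\,k}-2\right)\ge\frac12 .$$

The schedule is drawn from an explicit distribution that does not depend on the controller. Knowing the statistics of the feasible sets therefore does not avoid the bound.

**Theorem 2 (Upper Bound in the Plane).** *Let $d=2$. For every $n\ge3$ there is a controller such that, in every scenario,*
$$\mathbb E\max_{t\in[n]}\|e_t\|\le C\sqrt n\,\frac{(\ln\ln n)^2}{\ln n}.$$

**Corollary 1.** *For all sufficiently large $n$ and all $d\ge2$,*
$$c\,\frac{\sqrt n}{\ln n}\le\mathcal E_d(n)\le\sqrt n,\qquad\text{and}\qquad \mathcal E_2(n)\le C\sqrt n\,\frac{(\ln\ln n)^2}{\ln n}.$$

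### B. Persistent Prediction

Here randomization gains at most a constant factor, even without feedback. We include this direct adaptation of the argument in [12] for comparison.

**Proposition 1.** *Let $d\ge2$, with persistent prediction. For every controller there are two-point sets and requests, all fixed in advance, for which $\mathbb E\|e_n\|\ge\sqrt n-1$. Some deterministic controller guarantees $\|e_t\|\le2\sqrt t+1$ in every scenario.*

## V. Application Example: A Load That Can Be Locked

The heaters in [1] can be *locked*, in which case they advertise a single setpoint and add no error. Consider the load of Example 1 with a lock operated by an arbitrary feedback policy, and suppose that half power is requested whenever the load is unlocked.

Formally, vectors $v_1,\dots,v_n$ in the unit disk are fixed in advance and revealed one at a time. Based on the past signs, the policy declares step $t$ locked or unlocked. At a locked step, $e_t=e_{t-1}$. At an unlocked step, the controller chooses a sign and $e_t=e_{t-1}\pm v_t$. This is online balancing of an adaptively selected subsequence.

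**Corollary 2.** *For large $n$, the optimal worst-case value of $\mathbb E\max_t\|e_t\|$ in this problem lies between $c\sqrt n/\ln n$ and $C\sqrt n(\ln\ln n)^2/\ln n$.*

Thus the $O(\sqrt{\log n})$ guarantee of [11] is lost almost entirely if an adversary may merely skip vectors.

## VI. Discussion

The policy in Theorem 1 is tailored to the schedule and to the controller's rule. It does not see the controller's coins before they are used. The theorem limits guarantees that hold for all admissible requests, which is the kind of guarantee given in [1]. We do not claim that a particular grid controller would issue these requests.

The logarithm has the following informal explanation. A randomizing controller creates a random walk that it must later cancel, and it can spread the cancellation over about $\log n$ time scales. To exploit the cancellation at one scale, the central controller has to suspend its fractional requests for periods of that length. It must keep most steps fractional, so it can spend only a fraction $1/\log n$ of the time on each scale.

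Three questions remain open. Our planar bounds differ by a factor $(\ln\ln n)^2$. For $d\ge3$, we do not know whether $\mathcal E_d(n)=o(\sqrt n)$. Finally, the controller of Theorem 2 solves a very large finite game, and we have no real-time implementation of it.

## VII. Proofs

### A. Preliminaries

We use Doob's maximal inequalities, Azuma's inequality, Kakutani's fixed-point theorem and the minimax theorem for finite games in their standard forms. We also need two lemmas.

**Lemma 1 (Holding the Error).** *Under perfect prediction, fix a controller, a scenario and $R\ge0$. The policy can be modified so that $\mathbb P(\|e_n\|>R)$ equals the original value of $\mathbb P(\max_t\|e_t\|>R)$.*

*Proof.* Once the error exceeds $R$, always request a maximizer $x_t\in\mathcal S_t$ of $\langle e_{t-1},\cdot\rangle$. Then $\langle e_{t-1},x_t-y_t\rangle\ge0$, so the norm of the error never decreases. ∎

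The next lemma combines known inequalities of [18] and [19].

**Lemma 2.** *Let $\xi$ be a finite sum of square-integrable real martingale differences $d_i$. Suppose that $V\ge\sum_i(d_i^2+\mathbb E[d_i^2\mid\text{past}])$ and $\mathbb EV\le2L$, where $L>0$. Then*
$$\mathbb E\exp\frac{\xi^2}{4(V+L)}\le2 .$$

*Proof.* The inequality $e^{u-u^2/2}\le1+u+u^2/2$ gives $\mathbb E\exp(\lambda\xi-\lambda^2V/2)\le1$ for all real $\lambda$. Averaging over $\lambda\sim N(0,1/L)$ yields
$$\mathbb E\left[(1+V/L)^{-1/2}\exp\frac{\xi^2}{2(V+L)}\right]\le1.$$
By Cauchy–Schwarz, the expectation in the lemma is at most $(\mathbb E\sqrt{1+V/L})^{1/2}\le3^{1/4}$. ∎

### B. Proofs for the Case of Perfect Prediction

#### 1) Proof of Theorem 1

Fix a controller. We construct a random scenario in $\mathbb R^2$, independent of the controller's coins.

**The schedule.** For $j=0,\dots,k-1$, put
$$\beta_j=3\cdot2^{-j},\qquad h_j=8k\,2^j,\qquad \rho_j=\beta_j/h_j .$$
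Let $\Pi_j^+$ and $\Pi_j^-$ be Poisson counting processes of rate $\rho_j$, all independent. Define
$$a_t=\sum_jh_j\big(\Pi_j^+(t)-\Pi_j^-(t)\big),\qquad\text{so that}\qquad \mathbb Ea_t^2=2t\sum_j\beta_jh_j=48k^2t .$$
With $W=14k\sqrt n$, the schedule is given by
$$v_t=\kappa_t\,(1,\;a_t/W),\qquad \kappa_t=(1+a_t^2/W^2)^{-1/2}.$$
For $t\le n$ we have
$$\mathbb E(1-\kappa_t)\le\frac{\mathbb Ea_t^2}{2W^2}\le\frac18. \tag{1}$$

**The policy.** Write $x_t-y_t=\Delta_tv_t$. The policy maintains a number $M_t$, which collects the controller's random fluctuations, and numbers $\ell_{0,t},\dots,\ell_{k,t}$. All of them are zero at $t=0$. Step $t$ has three parts.

(a) Let $b_t\in[-1,1]$ be the mean that $\Delta_t$ would have, after the present history, if the request were $x_t=0$. Set
$$\ell_{0,t}=M_{t-1}-b_t,\qquad \ell_{k,t}=0 .$$
For $0<j<k$, let $\ell_{j,t}$ be the point closest to $M_{t-1}$ within distance $2^{-j}$ of $\ell_{j,t-1}$.

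(b) For $0\le j<k$, put
$$u_{j,t}=\ell_{j,t}-\ell_{j+1,t},\qquad T_{j,t}^\pm=t+(u_{j,t})_\pm/\beta_j .$$
Let $N_{j,t}^\pm$ be the number of points of $\Pi_j^\pm$ in the look-ahead window $(t,T_{j,t}^\pm]$, and let
$$F_t=\sum_jh_j\big(N_{j,t}^+-N_{j,t}^-\big)-M_{t-1}+b_t. \tag{2}$$

(c) Call step $t$ *quiet* if all $N_{j,t}^\pm$ vanish.

- At a quiet step, request $x_t=0$ and set $M_t=M_{t-1}+\Delta_t-b_t$.
- At any other step, set $M_t=M_{t-1}$. Request $v_t$ if $M_t+F_t\ge0$, and $-v_t$ otherwise.

At a quiet step, (2) gives $M_t+F_t=\Delta_t\in\{\pm1\}$. At any other step, the request ensures that $(M_t+F_t)\Delta_t\ge0$. Therefore
$$(M_t+F_t)\,\Delta_t\ge\mathbf 1\{t\text{ is quiet}\}. \tag{3}$$

**The windows never retreat.** The difference $\ell_{0,t+1}-\ell_{0,t}$ equals $\Delta_t-b_{t+1}$ or $b_t-b_{t+1}$, and $\ell_{0,1}=-b_1$. So $\ell_{0,t}$ moves by at most $2$ per step. It follows that $|u_{j,t}-u_{j,t-1}|\le\beta_j$ for every $j$. Hence $T_{j,t}^\pm$ is non-decreasing in $t$ and lies in $[t,2t]$.

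Let $\mathcal H_t$ be generated by the history through step $t$ and by each process $\Pi_j^\pm$ on $(0,T_{j,t}^\pm]$. We can pass from $\mathcal H_{t-1}$ to $\mathcal H_t$ in three stages.

- Expose each process up to $\max(t,T_{j,t-1}^\pm)$. This determines $v_t$, $b_t$ and all $T_{j,t}^\pm$.
- Expose each process up to $T_{j,t}^\pm$. This determines $x_t$.
- Draw $y_t$.

Each newly exposed interval is determined by information exposed earlier, and $y_t$ uses only exposed information and fresh randomness. By induction, the unexposed parts remain independent Poisson processes given $\mathcal H_t$.

This has three consequences. First, $M_t$ is an $\mathcal H_t$-martingale whose increments have conditional variance at most $1$.

Second, since $\sum_ju_{j,t}=M_{t-1}-b_t$,
$$\mathbb E[a_{2n}-a_t\mid\mathcal H_t]=\sum_jh_j\big(N_{j,t}^+-N_{j,t}^-\big)-\sum_j\beta_j\big(T_{j,t}^+-T_{j,t}^-\big)=F_t. \tag{4}$$

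Third, $\Pi_j^\pm(T_{j,t}^\pm)-\rho_jT_{j,t}^\pm$ has mean zero, being a sum of centered counts over the successively exposed intervals. The same is true of $\Pi_j^\pm(t)-\rho_jt$. Subtracting, and adding the two signs, gives
$$\mathbb E\big(N_{j,t}^++N_{j,t}^-\big)=\mathbb E|u_{j,t}|/h_j. \tag{5}$$

**Most steps are quiet.** Fix $0<j<k$ and let $D_t=M_{t-1}-\ell_{j,t}$. Then $D_1=0$ and $|D_{t+1}|=(|D_t+M_t-M_{t-1}|-2^{-j})_+$. Consequently,
$$\mathbb ED_{t+1}^2+2^{1-j}\,\mathbb E|D_{t+1}|\le\mathbb ED_t^2+1 .$$
Summing over $t$ gives
$$\sum_{t=1}^n\mathbb E|M_{t-1}-\ell_{j,t}|\le2^{j-1}n.$$
This bound also holds for $j=k$, because $\mathbb E|M_{t-1}|\le\sqrt n\le2^{k-1}$. For $j=0$, the sum is at most $n$. Thus $\sum_t\mathbb E|u_{j,t}|\le2^{j+1}n$ for all $j<k$, and (5) yields
$$\sum_{t=1}^n\mathbb P(t\text{ is not quiet})\le\sum_{j=0}^{k-1}\frac{2^{j+1}n}{h_j}=\frac n4. \tag{6}$$

**Testing the error.** Let $\Psi=(M_n+a_{2n},\,-W)\in\mathbb R^2$. Then
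$$\mathbb E\|\Psi\|\le\sqrt n+\sqrt{96}\,k\sqrt n+14k\sqrt n\le25k\sqrt n .$$
Moreover, $\langle\Psi,v_t\rangle=\kappa_t(M_n+a_{2n}-a_t)$, so (4) gives
$$\mathbb E[\langle\Psi,v_t\rangle\mid\mathcal H_t]=\kappa_t(M_t+F_t).$$

Let $R=\sqrt n/(200k)-2$. We may assume $R\ge0$. Let $\tau$ be the first $t$ with $\|e_t\|>R$, or $n$ if there is none. Then $\|e_\tau\|\le R+2$. Using (3), and then (1) and (6), we obtain
$$
\begin{aligned}
\frac n8=25k\sqrt n\,(R+2)\ \ge\ \mathbb E\langle\Psi,e_\tau\rangle
&=\sum_{t=1}^n\mathbb E\big[\mathbf 1\{\tau\ge t\}\,\kappa_t(M_t+F_t)\Delta_t\big]\\
&\ge\sum_{t=1}^n\big(\mathbb P(\tau\ge t)-\mathbb P(t\text{ is not quiet})-\mathbb E(1-\kappa_t)\big)\\
&\ge n\,\mathbb P\Big(\max_t\|e_t\|\le R\Big)-\frac{3n}8 .
\end{aligned}
$$
Hence $\mathbb P(\max_t\|e_t\|>R)\ge1/2$. This remains true for some fixed realization of the Poisson processes. Such a realization fixes the schedule and makes the policy deterministic. Lemma 1 completes the proof. ∎

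#### 2) A controller for a known distribution of scenarios

We turn to Theorem 2, so let $d=2$. Suppose first that the scenario is drawn from a known, finitely supported distribution, and that all feasible sets are finite.

Let $\mathcal F_t^-$ and $\mathcal F_t$ be generated by the history just before and just after $y_t$ is drawn. Let $\mathcal G_t^-$ and $\mathcal G_t$ be these $\sigma$-fields enlarged by the *entire schedule*. For a given controller, the forecasts of the final error are
$$p_t^-=\mathbb E[e_n\mid\mathcal F_t^-],\qquad p_t=\mathbb E[e_n\mid\mathcal F_t].$$
They form a martingale $p_0,p_1^-,p_1,\dots,p_n$.

**Lemma 3 (Self-Consistent Controller).** *There is a controller for which every $y_t$ maximizes $\langle p_t^-,\cdot\rangle$ over $\mathcal S_t$.*

*Proof.* Consider the finite tree of histories that are consistent with some scenario in the support. Given a history, the law of the next set and request is found by conditioning on consistency with that history. It does not depend on the controller.

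We proceed backward from $p_n=e_n$. At a history ending in $(\mathcal S_t,x_t)$, suppose that the forecast $p_t(y)$ after each choice $y\in\mathcal S_t$ has been defined. Map each distribution $\pi$ on $\mathcal S_t$ to the set of distributions supported on the maximizers of $\langle\sum_y\pi(y)p_t(y),\cdot\rangle$ over $\mathcal S_t$. This map has a closed graph and non-empty convex values, so Kakutani's theorem gives a fixed point. Use it as the law of $y_t$. This defines $p_t^-$, and averaging over $(\mathcal S_t,x_t)$ defines $p_{t-1}$. ∎

For this controller, let $\bar y_t=\mathbb E[y_t\mid\mathcal F_t^-]$ and call $\nu_t=\bar y_t-y_t$ the *rounding noise*. Since $x_t\in\mathsf{ch}\,\mathcal S_t$, we have $\langle p_t^-,x_t-\bar y_t\rangle\le0$. Therefore
$$\mathbb E\|e_n\|^2=\sum_t\mathbb E\langle p_t^-,x_t-\bar y_t\rangle+\sum_t\mathbb E\langle p_n,\nu_t\rangle\le\sum_t\mathbb E\langle p_n,\nu_t\rangle. \tag{7}$$

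The noise has two properties.

- **(N1)** $\nu_t$ is $\mathcal F_t$-measurable, $\|\nu_t\|\le2$, and $\mathbb E[\nu_t\mid\mathcal G_t^-]=0$.
- **(N2)** If $p_t^-\neq0$ and $\nu_t\ne0$, then $\mathsf{ch}\,\mathcal S_t$ has an edge that is orthogonal to $p_t^-$, parallel to $\nu_t$, and of length at least $\|\nu_t\|$.

Property (N1) holds because the scenario is independent of the controller's coins. Property (N2) holds because $y_t$ and $\bar y_t$ lie in the face exposed by $p_t^-$.

#### 3) Decorrelation of the forecast and the noise

**Proposition 2.** *If a planar martingale $p_0,p_1^-,\dots,p_n$ for the filtration $\mathcal F$ and vectors $\nu_t$ satisfy (N1) and (N2), then*
$$G:=\sum_{t=1}^n\mathbb E\langle p_n,\nu_t\rangle\le C\,\|p_n\|_{L^2}\sqrt n\,\frac{(\ln\ln n)^2}{\ln n}.$$

The idea is as follows. Noise occurs only when the forecast is normal to an edge. At most time scales, the edges that are nearly orthogonal to the forecast locate it by majority vote. These edges belong to the schedule, which carries no information about the noise.

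*Proof.* We may assume that $n$ is large, since Cauchy–Schwarz covers bounded $n$. The hypotheses are invariant under scaling of the martingale, so we also assume $\mathbb E\|p_n\|^2=n$.

**Step 1: Discarding small forecasts.** Let $r=n^{1/4}$ and $\eta=n^{-1/8}$. Define the convex function $\phi(p)=\|p\|^2$ for $\|p\|\le2r$, and $\phi(p)=4r\|p\|-4r^2$ otherwise.

If $\|p\|\le r$, then $\phi(p+z)-\phi(p)-\langle\nabla\phi(p),z\rangle$ equals $\|z\|^2$ for $\|z\|\le\eta$. By convexity, it is at least $\eta\|z\|$ for $\|z\|\ge\eta$. Apply this with $p=p_t^-$ and $z=p_t-p_t^-$. Since $\phi$ of the martingale is a non-negative submartingale,
$$\sum_t\mathbb E\big[\|p_t-p_t^-\|\,\mathbf 1\{\|p_t^-\|\le r\}\big]\le n\eta+\frac{\mathbb E\phi(p_n)}\eta\le5n^{7/8}.$$
Given $\mathcal F_t^-$, the variables $\langle p_n,\nu_t\rangle$ and $\langle p_t-p_t^-,\nu_t\rangle$ have the same mean. So setting $\nu_t=0$ whenever $\|p_t^-\|\le r$ changes $G$ by at most $10n^{7/8}$. It also preserves (N1) and (N2). From now on,
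$$\nu_t\ne0\quad\Longrightarrow\quad\|p_t^-\|>n^{1/4}. \tag{8}$$
We may assume $G\ge0$.

**Step 2: Random nested intervals.** Put
$$B=\lceil\ln^4n\rceil,\qquad L_j=B^{2j},\qquad r_j=\sqrt{BL_j}.$$
Let $m$ be the largest integer with $L_m\le n^{1/8}$. Then $m$ is of order $\ln n/\ln\ln n$. Outside $[n]$, keep the martingale constant, with no noise and no edges.

Choose $I_m$ uniformly among the $n'=n+L_m-1$ integer intervals of length $L_m$ that meet $[n]$. Given $I_j$, split it into $B^2$ equal intervals and choose $I_{j-1}$ uniformly among them. Write
$$I_j=\{s_j+1,\dots,s_j+L_j\},\qquad I_0=\{t^*\}.$$
These choices are independent of the *play*, by which we mean the scenario and the controller's coins. We include them in all the $\sigma$-fields $\mathcal F$ and $\mathcal G$.

For $j\in[m]$, define
$$X_j=p_{t^*}-p_{s_j},\qquad Z_j=\sum_{s_j<t\le t^*}\nu_t .$$
Each $t\in[n]$ lies in $I_j$ with probability $L_j/n'$, and in $(s_j,t^*]$ with probability $(L_j+1)/(2n')$. By orthogonality of martingale increments,
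$$\mathbb E\|p_{s_j+L_j}-p_{s_j}\|^2\le L_j,\qquad \mathbb E\langle X_j,Z_j\rangle=\frac{L_j+1}{2n'}\,G\ge\frac{L_jG}{4n}. \tag{9}$$
The first bound also holds for $j=0$. In addition, $\|X_j\|_{L^2}\le\sqrt{L_j}$, and Azuma's inequality gives $\|Z_j\|_{L^4}\le C\sqrt{L_j}$.

**Step 3: The density of nearby edges rarely drops.** Say that an edge with unit direction $v$ is *$r$-near* a point $p$ if $|\langle p,v\rangle|\le r$. Let $w_t(p,r)\le2\pi$ be the total length of the edges of $\mathsf{ch}\,\mathcal S_t$ that are $r$-near $p$. Define
$$\Theta_j=\frac1{L_j}\sum_{t\in I_j}w_t(p_t^-,3r_j),\qquad \Theta_j^+=\frac1{L_{j-1}}\sum_{t\in I_{j-1}}w_t(p_t^-,3r_j).$$
Then $\Theta_{j-1}\le\Theta_j^+$. We say that the play *drops at level $j$* if $\Theta_{j-1}\le\Theta_j^+/2$. Set
$$\gamma_j=\sqrt{\Theta_j}\;\mathbf 1\{\text{drop at level }j\},\qquad\Gamma=\sum_{j=1}^m\gamma_j.$$
We claim that
$$\|\Gamma\|_{L^3}\le C. \tag{10}$$

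Condition on the play, so that only the intervals are random. Given $I_m,\dots,I_j$, the mean of $\Theta_j^+$ is $\Theta_j$. For $0\le y\le x$ we have
$$\sqrt y\le\frac{1+x}2-\frac14\,\mathbf 1\{y\le x/2\},$$
where the case $y\le x/2$ follows from $\sqrt y\le y+1/4$. Take $x=\Theta_j^+/\Theta_j$ and $y=\Theta_{j-1}/\Theta_j$. This gives
$$\mathbb E\big[\sqrt{\Theta_{j-1}}+\gamma_j/4\ \big|\ I_m,\dots,I_j\big]\le\sqrt{\Theta_j},$$
which also holds trivially when $\Theta_j=0$. Telescoping, and using $\gamma_j\le\sqrt{2\pi}$, we get
$$\mathbb E\Big[\sum_{i\le j}\gamma_i\ \Big|\ I_m,\dots,I_{j-1}\Big]\le5\sqrt{2\pi}<13 .$$
Applying this three times to $\Gamma^3\le6\sum_{i\ge j\ge l}\gamma_i\gamma_j\gamma_l$ gives $\mathbb E\Gamma^3\le6\cdot13^3$. This proves (10).

**Step 4: A maximal inequality.** Let
$$X^*=\max_{j\in[m]}\frac{\|X_j\|}{\sqrt{L_j}},\qquad X^{**}=\max_s\mathbb E[X^*\mid\mathcal G_s].$$
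We claim that
$$\|X^*+X^{**}\|_{L^{3/2}}\le C\sqrt{\ln m}. \tag{11}$$

Let $V_j$ be the sum of $\|z\|^2+\mathbb E[\|z\|^2\mid\text{past}]$ over the $2L_j$ increments $z$ of the martingale in $I_j$. Then $\mathbb EV_j\le2L_j$. Lemma 2, applied to both coordinates of each $X_j$, and a union bound give
$$\Big\|\max_j\frac{\|X_j\|}{\sqrt{V_j+L_j}}\Big\|_{L^9}\le C\sqrt{\ln m}.$$

Given the play, $V_m/L_m,\dots,V_1/L_1$ is a non-negative martingale. Hence $\mathbb P(\max_jV_j/L_j>\lambda)\le2/\lambda$, and so
$$\Big\|\max_j\sqrt{1+V_j/L_j}\Big\|_{L^{9/5}}\le C.$$
Since $\frac19+\frac59=\frac23$, Hölder's inequality gives $\|X^*\|_{L^{3/2}}\le C\sqrt{\ln m}$. Doob's inequality gives $\|X^{**}\|_{L^{3/2}}\le3\|X^*\|_{L^{3/2}}$. This proves (11).

**Step 5: Regular plays.** Fix $j\in[m]$, and write $s,L,X,Z$ for $s_j,L_j,X_j,Z_j$. Let
$$\bar\Theta=\frac1L\sum_{t\in I_j}w_t(p_s,r_j),\qquad\Lambda=\sqrt{8\pi\ln B}.$$
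Note that $\bar\Theta$ is $\mathcal G_s$-measurable. Call the play *regular* if

- (R1) for $i\in\{j-1,j\}$ and all $t\in I_i$, both $p_t^-$ and $p_t$ are within distance $r_i$ of $p_{s_i}$; and
- (R2) $\|Z\|\le\Lambda\sqrt{L\bar\Theta}$.

By (9) and Doob's inequality, (R1) fails with probability at most $2/B$.

When (R1) holds, $Z$ equals
$$Z^\circ=\sum_{s<t\le t^*}\nu_t\,\mathbf 1\{\|p_t^--p_s\|\le r_j\}.$$
By (N1), the terms of $Z^\circ$ are martingale differences for $\mathcal G$. By (8) and (N2), their norms are at most the $\mathcal G_s$-measurable numbers $w_t(p_s,r_j)$, whose squares sum to at most $2\pi L\bar\Theta$. Azuma's inequality, applied to both coordinates conditionally on $\mathcal G_s$, gives
$$\mathbb P\big(\|Z^\circ\|>\Lambda\sqrt{L\bar\Theta}\big)\le4e^{-\Lambda^2/(8\pi)}=4/B.$$
So the play is regular with probability at least $1-6/B$. Note also that (R1) implies $\bar\Theta\le\Theta_j$.

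**Step 6: Comparing two continuations.** Draw a second play, marked by a tilde, that is conditionally independent of the first given $\mathcal G_s$ and has the same conditional law. The two plays share the intervals, the schedule and the history through step $s$. By (N1), $\mathbb E[Z\mid\mathcal G_s]=0$. Hence
$$\mathbb E\langle X,Z\rangle=\mathbb E\langle X-\tilde X,Z\rangle .$$
We split the right-hand side into three cases.

*Case A: one of the plays is not regular.* By Hölder's inequality, the contribution is at most
$$\|X-\tilde X\|_{L^2}\,\|Z\|_{L^4}\,(12/B)^{1/4}\le CL/\ln n .$$

*Case B: both are regular, and neither drops at level $j$.* Let $\mathcal L$ be the family of edges, indexed by their times $t\in I_{j-1}$, that are $2r_j$-near $p_s$. This family is the same for both plays.

By (R1) and $3r_{j-1}\le r_j$, every edge counted in $\Theta_{j-1}$ belongs to $\mathcal L$, and every edge of $\mathcal L$ is counted in $\Theta_j^+$. As there is no drop, the edges counted in $\Theta_{j-1}$ carry more than half of the length of $\mathcal L$. By (R1) for $i=j-1$, each of them is $5r_{j-1}$-near $p_{t^*}$.

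The same holds in the second play, so the two majorities share an edge. Its direction $v$ satisfies
$$|\langle X-\tilde X,v\rangle|\le10r_{j-1},\qquad|\langle p_s,v\rangle|\le2r_j .$$

We next show that $Z$ is almost parallel to $v$. If $Z\ne0$, then (8) and (R1) give $\|p_s\|\ge n^{1/4}/2$. By (N2) and (R1), each non-zero term of $Z$ has a unit direction $v'$ with $|\langle p_s,v'\rangle|\le r_j$. In the plane, this implies
$$|\det(v,v')|\le\frac{|\langle p_s,v\rangle|+|\langle p_s,v'\rangle|}{\|p_s\|}\le6r_jn^{-1/4}.$$
So the component of $Z$ orthogonal to $v$ has norm at most $12Lr_jn^{-1/4}$. Since $\|X-\tilde X\|\le2r_j$, we conclude that
$$|\langle X-\tilde X,Z\rangle|\le10r_{j-1}\|Z\|+24Lr_j^2n^{-1/4}.$$
Now $r_{j-1}=\sqrt{L/B}$ and $r_j^2\le Bn^{1/8}$. The contribution of this case is therefore at most $CL/\ln n$.

*Case C: both are regular, and at least one drops at level $j$.* Then $\sqrt{\bar\Theta}\le\gamma_j+\tilde\gamma_j$. By (R2), symmetry and conditional independence, the contribution is at most
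$$
\begin{aligned}
\Lambda\sqrt L\;\mathbb E\big[(\gamma_j+\tilde\gamma_j)(\|X\|+\|\tilde X\|)\big]
&=2\Lambda\sqrt L\;\mathbb E\big[\gamma_j\big(\|X\|+\mathbb E[\|X\|\mid\mathcal G_s]\big)\big]\\
&\le2\Lambda L\;\mathbb E\big[\gamma_j(X^*+X^{**})\big].
\end{aligned}
$$

**Step 7: Summing over the levels.** By (9) and Step 6, every $j\in[m]$ satisfies
$$\frac G{4n}\le\frac C{\ln n}+2\Lambda\,\mathbb E\big[\gamma_j(X^*+X^{**})\big].$$
Average over $j$, and apply Hölder's inequality with (10) and (11):
$$\frac G{4n}\le\frac C{\ln n}+\frac{2\Lambda}m\,\|\Gamma\|_{L^3}\,\|X^*+X^{**}\|_{L^{3/2}}\le\frac C{\ln n}+\frac{C\Lambda\sqrt{\ln m}}m .$$
Both $\Lambda^2$ and $\ln m$ are $O(\ln\ln n)$, and $m\ge c\ln n/\ln\ln n$. Thus $G\le Cn(\ln\ln n)^2/\ln n$, as required. ∎

#### 4) Proof of Theorem 2

Let $U=C\sqrt n(\ln\ln n)^2/\ln n$, with $C$ as in Proposition 2. Since $p_n=e_n$, inequality (7) and Proposition 2 show that the controller of Lemma 3 achieves $\mathbb E\|e_n\|^2\le U^2$ against the given distribution of scenarios. It remains to remove the knowledge of this distribution.

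Fix a finite $1/n$-net in the unit disk. For each non-empty subset of the net, also fix a finite $1/n$-net in its convex hull. Allowing only these feasible sets and requests gives a finite zero-sum game between deterministic controllers and scenarios, with payoff $\|e_n\|^2$.

Every distribution of scenarios admits a response with expected payoff at most $U^2$. By the minimax theorem, a single randomized controller achieves this bound against all scenarios of the finite game.

For a general scenario, round the points of $\mathcal S_t$ to the net. Replace $x_t$ by an allowed request within distance $2/n$. Run the finite controller, and implement a point of $\mathcal S_t$ that rounds to its output. With fixed rounding rules, the finite controller faces a scenario of the finite game, and the two accumulated errors differ by at most $3$. Hence $\|e_n\|_{L^2}\le U+3$ in every scenario.

Lemma 1 and Markov's inequality now give $\mathbb P(\max_t\|e_t\|>R)\le(U+3)^2/R^2$ for every $R>0$. Integrating over $R$ gives $\mathbb E\max_t\|e_t\|\le2(U+3)$. ∎

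#### 5) Proof of Corollary 2

For the lower bound, follow the proof of Theorem 1, with $b_t$ the mean of $\Delta_t$ if step $t$ is unlocked. Lock exactly the steps that are not quiet. Then $\Delta_t=0$ at these steps, so (3) still holds.

For the upper bound, round the vectors to a finite net and use Lemma 3 at the unlocked steps. At locked steps, the error does not change and we set $\nu_t=0$. Then (7), (N1) and (N2) hold for the schedule $\mathcal S_t=\{\pm v_t\}$, and the minimax argument is unchanged. In Lemma 1, the error is held by locking all remaining steps. ∎

### C. Proof for the Case of Persistent Prediction

*Proof of Proposition 1.* Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Starting from $q_0=0$, let $v_t$ be a unit vector orthogonal to $q_{t-1}$, chosen by a fixed rule, and put $q_t=q_{t-1}+\varepsilon_tv_t$. Then $\|q_n\|=\sqrt n$.

Take $\mathcal S_t=\{\pm v_t\}$, $x_1=0$ and $x_{t+1}=\varepsilon_tv_t$. The output $y_t$ is chosen without knowledge of $\varepsilon_t,\dots,\varepsilon_n$, so $\mathbb E\langle q_n,y_t\rangle=\mathbb E\langle q_{t-1},y_t\rangle=0$. Since $e_n=q_{n-1}-\sum_ty_t$, we get $\mathbb E\langle q_n,e_n\rangle=n-1$. Hence $\mathbb E\|e_n\|\ge\sqrt n-1$, and the same bound holds for some fixed choice of the signs.

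For the upper bound, let $z_t=e_{t-1}+x_t$ and implement a maximizer $y_t$ of $\langle z_t,\cdot\rangle$ over $\mathcal S_t$. Then $z_1=0$ and $z_{t+1}=z_t+x_{t+1}-y_t$, with $\langle z_t,x_{t+1}-y_t\rangle\le0$. So $\|z_t\|^2\le4t$, and $\|e_t\|=\|z_t-y_t\|\le2\sqrt t+1$. ∎

## References

[1] A. Bernstein, N. J. Bouman, and J.-Y. Le Boudec, "Real-time minimization of average error in the presence of uncertainty and convexification of feasible sets," arXiv:1612.07287, 2016.

[2] A. Bernstein, L. Reyes-Chamorro, J.-Y. Le Boudec, and M. Paolone, "A composable method for real-time control of active distribution networks with explicit power setpoints. Part I: Framework," *Electric Power Systems Research*, vol. 125, 2015.

[3] R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser, "Convex dynamics and applications," *Ergodic Theory Dynam. Systems*, vol. 25, 2005.

[4] C. Tresser, "Bounding the errors for convex dynamics on one or more polytopes," *Chaos*, vol. 17, 2007.

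[5] A. Bernstein and N. J. Bouman, "Average point pursuit using the greedy algorithm: Theory and applications," arXiv:1811.07734, 2018.

[6] W. Czerwiński, D. Dadush, E. Ergen, A. Ghosh, S. Lasota, and Ł. Orlikowski, "Greedy vector balancing," arXiv:2606.17991, 2026.

[7] T. Harks, "Polyhedral invariance and quantitative bounds for robust greedy dynamics," arXiv:2609.18342, 2026.

[8] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, 1977.

[9] I. Bárány, "On a class of balancing games," *J. Combin. Theory Ser. A*, vol. 26, 1979.

[10] R. Alweiss, Y. P. Liu, and M. Sawhney, "Discrepancy minimization via a self-balancing walk," in *Proc. STOC*, 2021.

[11] J. Kulkarni, V. Reis, and T. Rothvoss, "Optimal online discrepancy minimization," in *Proc. STOC*, 2024.

[12] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Proc. COLT*, 2008.

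[13] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[15] D. P. Foster and S. Hart, "Forecast hedging and calibration," *J. Political Economy*, vol. 129, 2021.

[16] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, vol. 5, 2013.

[17] M. Qiao and G. Valiant, "A theory of selective prediction," in *Proc. COLT*, 2019.

[18] B. Bercu and A. Touati, "Exponential inequalities for self-normalized martingales with applications," *Ann. Appl. Probab.*, vol. 18, 2008.

[19] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, vol. 32, 2004.
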